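# The Cost of Certifying Monotonicity in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity of a Bayesian network is intractable to verify, and is therefore often argued from the signs of the network's arcs. We ask whether a monotone network can always be rebuilt, at moderate cost, so that its signs prove its monotonicity. The rebuilt network has the observable variables for roots, and may have any topology and any intermediate variables. We show that the answer separates the two standard concepts of monotonicity. There are polytrees and naive Bayesian classifiers that are *isotone in distribution*, yet for which every such network is exponentially large, even if its probabilities may be off by 0.49. For every tractable network that is *isotone in mode*, a network of polynomial size with positive arcs only returns the same modes. We further show that the exponential cost disappears if a few additional variables with fixed evidence are allowed.

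## 1 INTRODUCTION

Users of a Bayesian network often know in which direction its output should move: worse test results should not make a serious disease less likely. Van der Gaag, Bodlaender and Feelders [1] formalised such knowledge in two ways. A network is isotone in distribution if higher observations shift the output distribution upwards, and isotone in mode if they never lower the most likely output value. They showed that verifying these properties is intractable, even for polytrees, and proposed to propagate the signs of qualitative influences [2] instead. This test is fast, but it is inconclusive for some monotone networks.

Later work has addressed exact verification [3], reordering the values of variables so as to make arcs monotone [4], and learning under sign constraints [5]. In this work the digraph is given. An inconclusive sign may be a mere artefact of the chosen intermediate variables, however, and may vanish if the same input-output behaviour is modelled differently. In this paper, we ask how large a network must become for its monotonicity to show in its signs.

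Similar questions have been studied for other models. Tardos [6] showed that a monotone Boolean function with small circuits may need exponentially large circuits without negations. Mikulincer and Reichman [7] transferred this gap to neural networks, and Cavalar et al. [8] obtained it for a function computable in logarithmic space. These results carry over to Bayesian networks that simulate the computations involved. Those computations consult each input many times, however, whereas a polytree consults each observation once. For deterministic programs that read their input once in a fixed order, there is no gap at all.

Our main result is that an exponential gap nevertheless occurs for polytrees, and even for naive Bayesian classifiers. We construct such networks $\mathcal B$, isotone in distribution, for which every approximating network that has the observable variables for roots and passes the sign test has size $2^{|\mathcal B|^{\Omega(1)}}$. To our knowledge, no superpolynomial gap was known for these classes. For monotonicity in mode, we find that polynomial size suffices whenever inference is tractable.

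Section 2 fixes our notation, and Section 3 introduces the concept of a certified network. In Section 4, we prove the exponential lower bound. In Section 5, we construct small networks for the mode and, using fixed evidence, for the distribution. Section 6 lists some remaining questions.

## 2 BAYESIAN NETWORKS AND SIGNS

We consider networks $\mathcal B$ with observable variables $X_1,\dots,X_N$, an output variable $C$, and any number of intermediate variables. Each variable has a finite, totally ordered set of values; binary variables take the values $0<1$. Assignments $x$ to the observable variables are ordered coordinatewise by $\preceq$, and are assumed to have positive probability. The *size* $|\mathcal B|$ is the total number of entries in the probability tables. A *naive Bayesian classifier* has no intermediate variables, and its only arcs are $C\to X_i$.

Following [1], a network is *isotone in distribution* if every tail probability $\Pr(C\ge c\mid x)$ is an isotone, that is, non-decreasing, function of $x$. It is *isotone in mode* if the lowest mode $f_\top(x)$ of $\Pr(C\mid x)$ is isotone.

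An arc $V\to V'$ has the sign $0$ if the table of $V'$ does not depend on $V$. Otherwise, it has the sign $+$ if all tail probabilities in this table are non-decreasing in $V$ for all values of the other parents, the sign $-$ if they are all non-increasing, and the sign '?' if neither holds. A directed path has the sign $0$ if one of its arcs does. Otherwise, it has the sign '?' if one of its arcs does, and the product of the signs of its arcs if none does.

A *monotone circuit* is built from inputs, constants, and AND and OR gates of fan-in two. Its size is its number of nodes.

## 3 CONCEPTS OF CERTIFICATION

We are interested in networks that compute their output from the observations by steps of known sign.

**Definition 1** *Let $\mathcal B$ be a network whose observable variables have no parents.*

*a. $\mathcal B$ is* certified *if every directed path from an observable variable to $C$ has the sign $+$ or $0$.*

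*b. $\mathcal B$ is* positive *if every arc has the sign $+$ or $0$.*

A trail that starts at a root and has no head-to-head vertex is a directed path. Among the networks whose observable variables are roots, the certified ones are thus exactly those that the sign test of [1] declares isotone.

**Definition 2** *A network $\mathcal B'$* $\varepsilon$-approximates *a network $\mathcal B$ with the same observable and output variables if, for all $x$ and $c$, their probabilities $\Pr(C\ge c\mid x)$ differ by at most $\varepsilon$.*

As an example, let $Y$ be a binary intermediate variable with $\Pr(Y=1)=\frac34$. Let $C=X_1$ if $Y=1$, and $C=1-X_1$ otherwise. The arc $X_1\to C$ has the sign '?', yet summing out $Y$ leaves a positive network. Any network that is isotone in distribution can likewise be replaced by a positive one in which all observable variables are parents of $C$. The resulting table is exponentially large, and our question is whether new intermediate variables can avoid this.

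For a deterministic program that reads binary observations once in a fixed order, they can. If the program computes an isotone function, then so does each of its reachable states. The function of a state that reads $x_i$ therefore equals $f_0\vee(x_i\wedge f_1)$, where $f_0$ and $f_1$ belong to its two successors. This familiar identity gives a small monotone circuit, which is a positive network. Conversely, certified networks give rise to monotone circuits.

**Lemma 1** *Let $\mathcal B$ be a certified network with binary observable variables, let $c$ be a value of $C$, and let $0<\delta<\frac12$. There is a monotone circuit of size $O(|\mathcal B|^3/\delta^4)$ that returns $1$ whenever $\Pr(C\ge c\mid x)\ge\frac12+\delta$, and $0$ whenever $\Pr(C\ge c\mid x)\le\frac12-\delta$.*

**Proof**. We delete the arcs of sign $0$, and then all variables without a directed path to $C$. We call a remaining variable *active* if it is observable or descends from an observable variable. Since $\mathcal B$ is certified, all paths from an active variable to $C$ have the same sign, $+$ or $-$. We reverse the ordering of the variables for which it is $-$. This leaves $C$ and the observable variables unchanged, and makes every arc out of an active variable positive.

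We now sample the inactive variables. For each active unobservable variable $V$, we draw an independent uniform $\xi_V\in(0,1)$ and let $V$ be the $\xi_V$-quantile of its distribution given its parents. For every $x$, this generates $\Pr(C\mid x)$.

Once the draws are fixed, each such $V$ is an isotone function of its active parents $V_j$. The condition $V\ge v$ then is the disjunction of the conditions $\bigwedge_j(V_j\ge v_j)$ over all assignments $(v_j)$ that yield a value of at least $v$. We thus obtain a random monotone circuit of size $O(|\mathcal B|^2)$ that returns $1$ with probability $\Pr(C\ge c\mid x)$.

By Hoeffding's inequality, the majority of $O(N/\delta^2)$ independent copies errs on each relevant $x$ with probability below $2^{-N}$. Some choice of the copies therefore makes no error. The bound follows, since majority has monotone circuits of quadratic size. □

## 4 CERTIFYING MONOTONICITY IN DISTRIBUTION

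Our networks count how many of a collection of simple conditions hold. The conditions are not all isotone, but whenever one is lost, another is gained. We introduce the combinatorial ingredients in Section 4.1, build the networks in Section 4.2, and prove the lower bound in Section 4.3.

Throughout, $n$ is a sufficiently large power of two, and
$$m=2n,\qquad W=\lfloor n/30000\rfloor,\qquad L=n^{10^6},\qquad q=L^{30}.$$
We have made no attempt to optimise these constants. They ensure that
$$(L/m)^W\ge n^{16n}. \tag{1}$$

### 4.1 PIGEONS AND HOLES

We consider $m$ *pigeons* and $n$ *holes*. Each pigeon $v$ has a set $H(v)$ of at most five holes available. We choose these sets so that, for any $s\le10W$ pigeons, at least $s$ holes are available to exactly one of them.

Five independent uniform choices per pigeon achieve this. The probability that some $s$ pigeons have at most $3s$ holes available in total is at most
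$$\binom{2n}{s}\binom{n}{3s}\Big(\frac{3s}{n}\Big)^{5s}\le\Big(\frac{18\mathrm e^4s}{n}\Big)^s\le3^{-s},$$
and these bounds sum to less than $1$. If $5s$ choices cover more than $3s$ holes, then at least $s$ holes are chosen only once.

An *allocation* is a partial map from holes to pigeons. It *houses* $v$ if it maps some hole of $H(v)$ to $v$. It is *safe* if every set of at most $10W$ pigeons is housed by some extension of it. Restrictions of safe allocations are safe. The next lemma is a form of the width argument of Ben-Sasson and Wigderson [9].

**Lemma 2** *The empty allocation is safe. A safe allocation with domain $I$ extends to a safe allocation on any $J\supseteq I$ with $|J|\le5W$.*

**Proof**. Let $\Lambda$ be a non-empty set of total allocations, membership of which depends only on the holes in $J$. We call a set $P$ of pigeons *blocked* for $\Lambda$ if no member of $\Lambda$ houses all of $P$.

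A minimal blocked set $P$ with $|P|\le10W$ has $|P|\le|J|$. Otherwise, some hole outside $J$ is available to just one $v\in P$, and we can house $P\setminus\{v\}$ and then give this hole to $v$. Since the empty set is never blocked, taking $J=\varnothing$ proves the first statement.

For the second statement, it suffices to add a single hole. Suppose that each of its $m$ values gives an unsafe allocation. Each of the $m$ corresponding sets of total extensions then has a blocked set of size at most $5W$. The union of such blocked sets for $\Lambda$ and $\Lambda'$ is blocked for $\Lambda\cup\Lambda'$. It has size at most $10W$, and so can be shrunk to size at most $5W$ again. Merging the $m$ cases one by one shows that the original allocation is unsafe, a contradiction. □

We will encode the pigeon that receives a hole by a pair of elements of $U=\mathbb F_q^2$. To this end, we identify the pigeons with the cosets of an additive subgroup $G$ of index $m$ in $\mathbb F_q$. We call $u,w\in U$ *incident* if $u_2+w_2=u_1w_1$. For incident pairs only, we define the pigeon
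$$g(u,w)=u_1^2w_1+G.$$
We write $\Delta_v(u,w)=qm\cdot\mathbf 1[g(u,w)=v]-1$, where the indicator is $0$ if $g(u,w)$ is undefined.

**Lemma 3**

*a. Every element of $U$ is incident to $q$ elements. For two distinct elements, at most one element is incident to both.*

*b. If $g(u,w)=v$, then $g(u',w)=v$ for some $u'\ne u$.*

*c. The operator $\psi\mapsto\mathbb E_w[\Delta_v(\cdot,w)\psi(w)]$ has norm at most $\lambda=m\sqrt{2/q}$ for the $2$-norm under the uniform distribution on $U$.*

**Proof**. Property a is immediate from the incidence equation. For property b, we note that $q$ is a power of two. The map $u_1\mapsto u_1^2w_1+G$ is therefore additive, and it has a non-trivial kernel since $m<q$.

For property c, let $\chi$ be a non-trivial additive character of $\mathbb F_q$, and let $G^\perp$ consist of the $m$ elements $t$ for which $\chi$ is trivial on $tG$. Then
$$\Delta_v(u,w)=\sum_{(s,t)\ne(0,0)}\chi(tv)\cdot\chi(su_2)\chi(sw_2)\cdot\chi\big((su_1+tu_1^2)w_1\big),$$
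with $s\in\mathbb F_q$ and $t\in G^\perp$. The polynomial $su_1+tu_1^2$ takes each value at most twice. By Parseval's identity, the last factor thus is a kernel of norm at most $\sqrt{2/q}$ on the first coordinate. On the second coordinate, the kernels $\chi(su_2)\chi(sw_2)$ are mutually orthogonal projections. For each $t$, the sum over $s$ therefore has norm at most $\sqrt{2/q}$. □

### 4.2 THE NETWORKS

We take a binary observable variable $X_{v,\tau}$ for each pigeon $v$ and each $\tau\in U^{H(v)}$. Their number $N\le mq^{10}$ is polynomial in $n$. An assignment $x$ is read as follows.

- If $x_{v,\tau}=1$, then $(v,\tau)$ is a *request* of $v$. It *presents* the element $\tau_h$ at each hole $h\in H(v)$.
- A hole is *closed* if at least two distinct elements are presented at it. A closed hole has the *key* $w$ if $w$ is incident to all elements presented at it. By Lemma 3a, a hole has at most one key.
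- A request $(v,\tau)$ is *granted* through $h\in H(v)$ if $h$ has a key $w$ with $g(\tau_h,w)=v$.
- A pigeon is *waiting* if one of its requests is not granted through any hole.

We let $\Phi(x)$ be the number of closed holes plus the number of waiting pigeons.

For $a,b\in U^n$, we further define two special assignments. In $x^a$, each pigeon $v$ makes the single request $(v,a_{H(v)})$. In $y^b$, the requests are all $(v,\tau)$ such that $\tau_h$ is incident to $b_h$ for every $h\in H(v)$, and $g(\tau_h,b_h)=v$ for some $h\in H(v)$.

**Lemma 4** *The function $\Phi$ is isotone. Moreover, $\Phi(x^a)=2n$ and $\Phi(y^b)\le n$ for all $a,b\in U^n$.*

**Proof**. Let $x\preceq x'$. A hole that is closed in $x$ is closed in $x'$. Suppose that $v$ is waiting in $x$ but not in $x'$. Then some request $(v,\tau)$ of $x$ is not granted in $x$, yet is granted in $x'$ through a hole $h$ with key $w$. If $h$ were closed in $x$, it would have the key $w$ there too, and the request would be granted. So $h$ is newly closed, and $\tau_h$ is the only element presented at $h$ in $x$. The hole $h$ therefore determines the pigeon $v=g(\tau_h,w)$. Distinct pigeons that stop waiting thus give distinct newly closed holes, and $\Phi(x)\le\Phi(x')$.

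In $x^a$, no hole is closed and all pigeons are waiting. For a request $(v,\tau)$ in $y^b$, we take $h$ with $g(\tau_h,b_h)=v$. By Lemma 3b, changing $\tau_h$ suitably gives another request. Hence $h$ is closed, its key is $b_h$, and the request is granted. No pigeon is waiting in $y^b$. □

The function $\Phi$ is a sum of $3n$ indicators. To evaluate them, we use *scanners*. A scanner is a deterministic program that reads $x_1,\dots,x_N$ in order, may change its state only upon reading a $1$, and returns a bit determined by its final state. Its transitions may depend on the position being read.

**Lemma 5** *Each of the $3n$ indicators is computed by a scanner that changes its state at most $527$ times on any input.*

**Proof**. For a hole, the scanner records its *status*: nothing presented, a single element $u$ presented, closed with key $w$, or closed without a key. The status can be updated from each new request, and changes at most three times.

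For a pigeon $v$, the scanner records the statuses of the holes in $H(v)$, together with a family of subsets of $H(v)$. For each request of $v$ read so far, the family contains the set of holes through which that request is currently granted.

When a hole $h$ passes from a single element $u$ to a key $w$, all earlier requests of $v$ have $\tau_h=u$. So $h$ is added to all sets of the family if $g(u,w)=v$, and to none otherwise. When $h$ loses its key, it is removed from all sets. After these updates, the set for the new request is inserted if that request belongs to $v$. The pigeon is waiting if and only if the final family contains $\varnothing$.

The statuses change at most $15$ times. While they stay the same, the family can only grow, which happens at most $32$ times. The total is at most $15+16\cdot32=527$. □

We now fix a rational constant $0<\delta<\frac12$. We choose an odd $r$ such that the majority of $r$ independent bits of mean $\frac23$ equals $1$ with probability at least $1-\delta$. Let $F(x)$ be the probability that the majority of $r$ indicators, drawn independently and uniformly, equals $1$ on $x$. Since $F$ is an increasing function of $\Phi/3n$, it is isotone, and
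$$F(x^a)\ge1-\delta,\qquad F(y^b)\le\delta. \tag{2}$$

**Lemma 6** *There are networks of size polynomial in $n$, isotone in distribution, of each of the following types:*

*a. a polytree with the observable variables for roots and a binary output variable, such that $\Pr(C=1\mid x)=F(x)$;*

*b. a naive Bayesian classifier with a value $c$ such that $|\Pr(C\ge c\mid x)-F(x)|\le\delta$ for all $x$.*

**Proof**. Running $r$ scanners in parallel, we write $F$ as the average of $(3n)^r$ scanners with at most $527r$ changes each. The *trace* of a scanner on $x$ is the set of positions at which its state changes. The trace determines the state at every position, and a scanner has at most $(N+1)^{527r}$ traces.

For type a, we take a chain $V_0\to V_1\to\dots\to V_N\to C$ with the additional arcs $X_i\to V_i$. The variable $V_0$ selects a scanner uniformly, $V_i$ records this scanner and its trace up to position $i$, and $C$ is the bit returned.

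For type b, we note that the inputs with a given trace form a subcube. The positions in the trace are $1$, the other positions at which a $1$ would have changed the state are $0$, and the rest are free. We list these subcubes for all scanners, give each the weight $(3n)^{-r}$, and call each *accepting* or *rejecting* according to the bit returned. The accepting subcubes that contain $x$ have total weight $F(x)$, and the rejecting ones have total weight $1-F(x)$.

Let $\ell=\lceil N/\delta\rceil$. The values of $C$, from highest to lowest, are the following weighted subcubes:

1. the subcubes $\{x_i=1\}$, with weight $\delta/N$ each;
2. $\ell$ consecutive copies of the list of accepting subcubes, with their weights multiplied by $(1-\delta)/\ell$;
3. $\ell$ consecutive copies of the list of rejecting subcubes, scaled likewise;
4. the subcubes $\{x_i=0\}$, with weight $\delta/N$ each.

For every $x$, the values that contain $x$ have total weight $1$. A value of weight $\omega$ that fixes $j$ variables receives the prior probability $\omega2^{-j}$. Given this value, the observable variables are uniform on its subcube, and hence independent. The joint probability of the value and any $x$ in its subcube is $\omega2^{-N}$. It follows that the priors sum to $1$ and that $\Pr(x)=2^{-N}$. The posterior probability of the value is thus $\omega$ if it contains $x$, and $0$ otherwise.

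It remains to check the tails. A tail that ends in the first group is a sum of terms $\delta x_i/N$. A tail that ends in the fourth group is $1$ minus a sum of terms $\delta(1-x_i)/N$. Both are isotone. Any other tail has the form
$$\frac\delta N\sum_ix_i+(1-\delta)F'(x)+\eta(x).$$
Here $F'$ equals $\frac j\ell F$ or $F+\frac j\ell(1-F)$ for some $0\le j\le\ell$, and so is isotone. The term $\eta(x)\in[0,1/\ell]$ comes from an incomplete copy. Raising one observation increases the first term by $\delta/N\ge1/\ell$, which compensates for any decrease in $\eta$. The classifier is thus isotone in distribution.

The tail formed by the first two groups equals $\frac\delta N\sum_ix_i+(1-\delta)F(x)$, which is within $\delta$ of $F(x)$. □

### 4.3 THE LOWER BOUND

We show that no small monotone circuit separates the assignments $x^a$ from the assignments $y^b$. The form of these assignments and the outline of the argument follow the lifting method of Garg, Göös, Kamath and Sokolov [10]. Their theorem does not apply here: it takes $b_h$ to be a long table, whereas Lemmas 4 and 5 need $b_h$ to be determined by two presented elements. We therefore give a full proof. It uses the density-restoring partitions of Göös, Pitassi and Watson [11]. Lemmas 7 and 9 adapt the simulation technique of Chattopadhyay et al. [12] to the partial function $g$.

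Let $R$ be a set of holes. A non-empty set $A\subseteq U^n$ is *$M$-dense on $R$* if, for a uniform $a\in A$,
$$\Pr(a_J=\gamma)\le(M/q^2)^{|J|}\quad\text{for all }J\subseteq R,\ \gamma\in U^J.$$
An *extraction* on $R$ from a non-empty set $A$ chooses a maximal $J\subseteq R$, possibly empty, for which some $\gamma$ has $\Pr(a_J=\gamma)\ge(L/q^2)^{|J|}$. It returns the part $\{a\in A:a_J=\gamma\}$. By maximality, this part is $L$-dense on $R\setminus J$.

**Lemma 7** *Let $A$ be $L^{10}$-dense and $B$ be $L$-dense on $R$. At least half of the $a\in A$ are* harmless*, in the following sense. For every allocation $\sigma$ with domain $J\subseteq R$, the set*
$$B'=\{b\in B: g(a_h,b_h)=\sigma(h)\text{ for all }h\in J\}$$
*has at least $\frac12(qm)^{-|J|}|B|$ elements and is $L^{10}$-dense on $R\setminus J$. The same holds with the two arguments of $g$ interchanged.*

**Proof**. Let $S,K\subseteq R$ be disjoint sets of sizes $s$ and $k$, let $\sigma$ be an allocation with domain $S$, and let $\gamma\in U^K$. We define
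$$D_{\sigma,\gamma}(a)=q^{2k}\,\mathbb E_{b\in B}\Big[\mathbf 1[b_K=\gamma]\prod_{h\in S}\Delta_{\sigma(h)}(a_h,b_h)\Big].$$
This function of $a_S$ results from applying the tensor product of the operators $\Delta_{\sigma(h)}$ to the function $w\mapsto q^{2(s+k)}\Pr(b_S=w,\,b_K=\gamma)$, whose values lie in $[0,L^{s+k}]$. We claim that at least half of the $a\in A$ satisfy all inequalities
$$|D_{\sigma,\gamma}(a)|\le(4n)^{-s}L^{9k}. \tag{3}$$

By Lemma 3a, every row and column of $|\Delta_v|$ has mean at most $2m$. Hence $(4n)^s|D_{\sigma,\gamma}|\le(8nm)^sL^{s+k}\le L^{2s+k}$, and (3) always holds if $s\le4k$.

For $s>4k$, Lemma 3c and the density of $A$ give
$$\mathbb E_{a\in A}\big[D_{\sigma,\gamma}(a)^2\big]\le L^{10s}\lambda^{2s}L^{2s+2k}.$$
By Markov's inequality, (3) fails with probability at most $(16n^2\lambda^2L^{12})^s\le(L^{13}/q)^s$. For a given $s$, the number of these inequalities is at most $(nm)^s\sum_{k<s/4}(nq^2)^k\le(L\sqrt q)^s$. The total probability of failure is thus at most $\sum_{s\ge1}(L^{14}/\sqrt q)^s=\sum_{s\ge1}L^{-s}\le\frac12$, which proves the claim.

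Now let $a$ satisfy (3), let $\sigma$ have domain $J$, and let $K\subseteq R\setminus J$. Expanding $\prod_{h\in J}(1+\Delta_{\sigma(h)})$, we find
$$(qm)^{|J|}q^{2k}\Pr(b\in B',\,b_K=\gamma)=\sum_{S\subseteq J}D_{\sigma|_S,\gamma}(a).$$
We have $\sum_{S\ne\varnothing}(4n)^{-|S|}\le\mathrm e^{1/4}-1<\frac12$. For $K=\varnothing$, the term for $S=\varnothing$ equals $1$, so the sum is at least $\frac12$. This gives the bound on $|B'|$. For $k\ge1$, the sum is at most $\frac32L^{9k}$. Dividing the two bounds yields $\Pr(b_K=\gamma\mid b\in B')\le3L^{9k}/q^{2k}\le(L^{10}/q^2)^k$.

All properties of $\Delta_v$ that we used also hold for its transpose. □

For a set $I$ of fewer than $2W$ holes, an *$I$-window* is a product $A\times B$ in which both factors

- are constant on $I$,
- are $L$-dense outside $I$, and
- have at least $n^{-6n}q^{2(n-|I|)}$ elements.

The window is *safe* if the values $g(a_h,b_h)$, $h\in I$, are defined and form a safe allocation.

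We find windows by deterministic protocols in which Alice, who knows $a$, and Bob, who knows $b$, speak in alternating turns.

**Lemma 8** *For all $A,B\subseteq U^n$, there are subsets $A^*\subseteq A$ and $B^*\subseteq B$, each obtained by deleting at most $2n^{-n}|U^n|$ elements, and a protocol on $A^*\times B^*$ with at most $n+2$ turns and at most $n^{2n}$ transcripts, with the following property. The transcript for $(a,b)$ determines a set $I$ such that $(a,b)$ lies in an $I$-window contained in $A\times B$.*

**Proof**. The players maintain a common set $I$, initially empty. Alice maintains a private *cell* that contains $a$, initially $A$. In her turn, she restricts her cell to the elements that agree with $a$ on $I$. Following a fixed rule, she splits the result into parts by repeated extractions from what remains, on the complement $R$ of $I$. The part containing $a$ becomes her cell. She announces the set $J$ of this part, but not its values, and $J$ is added to $I$. Bob acts likewise, starting from $B$.

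Alice begins, and the protocol stops when $\varnothing$ is announced in any turn but the first. Both cells then are constant on $I$ and $L$-dense outside $I$. There are at most $n+2$ turns, and at most $(n+3)^{n+1}\le n^{2n}$ partial or complete transcripts.

Let $d=6n\ln n$. We call a part *late* if fewer than $\mathrm e^{-d}q^{2|R|}$ elements remained just before it was extracted. A part with set $J$ that is not late has at least $n^{-6n}q^{2|R\setminus J|}$ elements. Each extraction with set $J$ removes at least a fraction $(L/q^2)^{|J|}$ of what remains. One splitting therefore yields at most $2d(q^2/L)^{|J|}$ parts with set $J$ that are not late.

Alice's behaviour depends only on $a$ and on the sets announced by Bob. We delete $a$ if some sequence of such announcements leads her into a late part, or makes her announce at least $W$ holes in total. We treat $B$ in the same way. For the remaining pairs, the final cells form an $I$-window.

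To count the deleted elements, we fix a partial transcript in which the holes $I$ have been announced, $j$ of them by Alice. We consider the cells that she can reach without late parts, split according to their values on $I$. An announcement $J$ multiplies their number by at most $q^{2|J|}$ if it is Bob's, and by at most $2d(q^2/L)^{|J|}$ if it is hers. Their number is thus at most
$$(2d)^{n+2}q^{2|I|}L^{-j}\le n^{3n}q^{2|I|}L^{-j}.$$
Each has at most $q^{2(n-|I|)}$ elements. If $j\ge W$, then by (1) they cover at most a fraction $n^{-3n}$ of $U^n$. For any $j$, the late parts arising from them in her next turn cover at most a fraction $n^{3n}\mathrm e^{-d}=n^{-3n}$. Summing over all partial transcripts gives the bound for $A$. The count for $B$ is the same. □

**Lemma 9** *Consider a protocol on a safe window, with at most $2n$ turns and at most $n^{3n}$ transcripts, in which each transcript determines a set $I'$ of fewer than $2W$ holes. For some pair $(a,b)$ in the window, with its set $I'$, the values $g(a_h,b_h)$, $h\in I'$, are defined and form a safe allocation.*

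**Proof**. Let the window be an $I$-window. We follow the protocol, maintaining a non-empty subproduct $A\times B$ consistent with the messages so far, and a safe allocation $\rho$ with domain $Q\supseteq I$, such that:

- $g(a_h,b_h)=\rho(h)$ throughout $A\times B$, for all $h\in Q$;
- at each $h\in Q\setminus I$, one of $A$ and $B$ is constant, so that the other takes at most $q$ values;
- outside $Q$, the set of the next speaker is $L^{10}$-dense and the other set is $L$-dense.

The first two conditions imply that
$$\Psi=\frac{|A||B|}{q^{|Q\setminus I|}\,q^{4(n-|Q|)}}\le1.$$
Initially, $Q=I$ and $\Psi\ge n^{-12n}$.

Suppose that Alice speaks; the other case is symmetric. We keep only the harmless elements of $A$. Let $T$ be the number of complete transcripts that extend the current one, and let $T'$ be this number after a message. The numbers $T'$ sum to at most $T$, so some message is sent by a positive fraction of at least $T'/T$ of the harmless elements. We keep these elements and apply one extraction outside $Q$, which fixes $a_J=\gamma$.

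For an allocation $\sigma$ on $J$, we restrict $B$ to the elements with $g(\gamma_h,b_h)=\sigma(h)$ for $h\in J$, and add $J$ to $Q$. By Lemma 7, the three conditions hold again, for $\rho\cup\sigma$. The quantity $\Psi$ is multiplied by at least
$$\frac12\cdot\frac{T'}T\cdot\Big(\frac L{q^2}\Big)^{|J|}\cdot\frac12(qm)^{-|J|}\cdot q^{3|J|}=\frac{T'}{4T}\Big(\frac Lm\Big)^{|J|}.$$
This holds whichever $\sigma$ is chosen. Multiplying over the turns so far, we find for the enlarged $Q$ that
$$(L/m)^{|Q\setminus I|}\le n^{12n}\,4^{2n}\,n^{3n}<n^{16n}.$$
By (1), we have $|Q|<3W$. By Lemma 2, we can therefore choose $\sigma$ so that $\rho\cup\sigma$ is safe.

When the protocol ends, $I'$ is fixed and $|Q\cup I'|<5W$. We extend $\rho$ safely to $Q\cup I'$. A final application of Lemma 7, with $J=I'\setminus Q$, gives a pair that realises this extension. □

**Lemma 10** *A monotone circuit that returns $1$ on all $x^a$ and $0$ on all $y^b$ has more than $n^n/4$ nodes.*

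**Proof**. Suppose that the circuit has at most $n^n/4$ nodes. We process them in topological order, deleting elements from two copies of $U^n$. At node $i$, let $A_i$ consist of the surviving $a$ for which the node is $1$ on $x^a$. Let $B_i$ consist of the surviving $b$ for which it is $0$ on $y^b$. We apply Lemma 8 to these sets, and delete $A_i\setminus A_i^*$ and $B_i\setminus B_i^*$.

At the output node, both sets contain at least half of $U^n$, and hence form a safe $\varnothing$-window. Let $i$ be the first node for which $A_i\times B_i$ contains a safe window, say an $I$-window. This node is not a constant, since the product would then be empty.

Suppose that the node is the input $X_{v,\tau}$. Then $a_{H(v)}=\tau$ throughout the window, and density forces $H(v)\subseteq I$. By safety, $g(\tau_h,b_h)$ is defined for all $h\in H(v)$ and equals $v$ for one of them. So $y^b_{v,\tau}=1$, contrary to $b\in B_i$.

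Suppose that the node is an OR gate with predecessors $j$ and $j'$. Then $A_i\subseteq A_j^*\cup A_{j'}^*$ and $B_i\subseteq B_j^*\cap B_{j'}^*$. Along with her first message, Alice names a predecessor whose starred set contains $a$, and the players run the protocol of Lemma 8 for that predecessor. By Lemma 9, some pair is led to a safe window of the predecessor, contrary to the choice of $i$. For an AND gate, Bob names the predecessor in an additional first turn, and the same contradiction results. □

We now arrive at our main result.

**Theorem 1** *For every $0\le\varepsilon<\frac12$, there are $\alpha>0$ and arbitrarily large networks $\mathcal B$, isotone in distribution, such that every certified network that $\varepsilon$-approximates $\mathcal B$ has size at least $2^{|\mathcal B|^\alpha}$. The networks $\mathcal B$ have binary observable variables, and can be taken to be either*

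*a. polytrees with the observable variables for roots and a binary output variable, or*

*b. naive Bayesian classifiers.*

**Proof**. We take $\mathcal B$ from Lemma 6, with $3\delta\le\frac12-\varepsilon$. Let $\mathcal B'$ be a certified network that $\varepsilon$-approximates it. By (2), one of the tail probabilities of $\mathcal B'$ is at least $1-2\delta-\varepsilon\ge\frac12+\delta$ on all $x^a$, and at most $\frac12-\delta$ on all $y^b$. Lemmas 1 and 10 give $|\mathcal B'|\ge2^n$ for large $n$. Since $|\mathcal B|$ is polynomial in $n$, the theorem follows. □

## 5 CONSTRUCTING SMALL POSITIVE NETWORKS

We call a class of networks with rational probabilities *tractable* if $\Pr(C\mid x)$ can be computed in time polynomial in the description of the network. Polytrees and networks of bounded treewidth are examples. In this section, the observable variables need not be binary.

### 5.1 MONOTONICITY IN MODE

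For an isotone Boolean function $f$, we have $f(x)=1$ exactly if $f(y)=1$ for some $y\preceq x$. Guessing such a $y$ is a standard device in monotone complexity [13]. The following lemma makes the guess with positive arcs only.

**Lemma 11** *Let $f$ be an isotone Boolean function of the observable variables, given by a Boolean circuit, and let $\kappa\in(0,1)$ be rational. In polynomial time, we can construct a number $0<p\le\frac12$ and a positive network with a binary variable $Z$ such that $\Pr(Z=1\mid x)\ge p$ if $f(x)=1$, and $\Pr(Z=1\mid x)\le\kappa p$ if $f(x)=0$.*

**Proof**. Let $D$ be the total number of values of the observable variables. We put $\theta=\kappa2^{-D-1}$ and $p=\theta^N/2$. For each value $u$ of each $X_i$, we introduce a binary root $Y_{i,u}$ with $\Pr(Y_{i,u}=1)=\theta$. An assignment $y$ is *encoded* by setting exactly the $N$ variables $Y_{i,y_i}$ to $1$.

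We rewrite the circuit to act on encodings, push its negations to the inputs, and replace $\neg Y_{i,u}$ by $\bigvee_{u'\ne u}Y_{i,u'}$. The resulting monotone circuit $f^+$ agrees with $f$ on all encodings. We let
$$Z=f^+(Y)\wedge\bigwedge_i\bigvee_u\big(Y_{i,u}\wedge(X_i\ge u)\big),$$
with a deterministic variable for each gate and each comparison. This network is positive.

If $f(x)=1$, then $Z=1$ whenever $Y$ encodes $x$. This has probability $\theta^N(1-\theta)^{D-N}\ge p$.

Now let $f(x)=0$. For $Z=1$, at least one $Y_{i,u}$ must be $1$ for each $i$. If only $N$ of these roots were $1$, they would encode some $y\preceq x$ with $f(y)=1$, which is impossible. So at least $N+1$ of them are $1$, which has probability at most $2^D\theta^{N+1}=\kappa p$. □

**Theorem 2** *Given a network from a tractable class that is isotone in mode, we can construct in polynomial time a positive network with the same function $f_\top$.*

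**Proof**. Let $C$ have the values $0,\dots,\ell$, with $\ell\ge1$. For $j=1,\dots,\ell$, we apply Lemma 11 to the condition $f_\top(x)\ge j$, with $\kappa=1/(4\ell)$. This gives variables $Z_j$ and a common number $p$. By a chain of maxima, we compute the largest index $Z$ with $Z_Z=1$, taking $Z=0$ if there is none. For $c\ge1$, the probability $\Pr(Z\ge c\mid x)$ is at least $p$ if $c\le f_\top(x)$, and at most $p/4$ otherwise.

Let $\phi(c,j)=\min(c,j)-cp/2$, and let $\bar\phi(j)$ be its mean over $c$. We make $C$ a child of $Z$, with
$$\Pr(C=c\mid Z=j)=\frac1{\ell+1}+\frac{\phi(c,j)-\bar\phi(j)}{2\ell(\ell+1)}.$$
These are probability distributions, since $|\phi-\bar\phi|\le2\ell$. Raising $Z$ from $j-1$ to $j$ moves mass from the values below $j$ to the other values, so the arc is positive. Finally,
$$\Pr(C=c\mid x)-\Pr(C=c-1\mid x)=\frac{\Pr(Z\ge c\mid x)-p/2}{2\ell(\ell+1)}.$$
This difference is positive for $c\le f_\top(x)$ and negative otherwise. The unique mode is thus $f_\top(x)$. □

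The polytrees of Theorem 1a have a binary output variable, and so are also isotone in mode. Their modes are therefore reproduced by small positive networks, although their probabilities cannot even be approximated by such networks. The two results are compatible because the modes in Theorem 2 win by exponentially small margins.

### 5.2 FIXED EVIDENCE

In a certified network, information flows only along the arcs. Evidence on a child of $Z$ lets Bayes' rule magnify the small probabilities of Lemma 11. A constant number of such findings suffices to escape Theorem 1a.

**Theorem 3** *Let $\mathcal B$ be a network from a tractable class that has a binary output variable and is isotone in distribution. Let $\varepsilon\in(0,1)$ be a rational constant and let $K=\lceil2/\varepsilon\rceil$. In polynomial time, we can construct a positive network with additional binary leaves $E_1,\dots,E_K$ such that, given the evidence $E_1=\dots=E_K=1$,*

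*a. the network $\varepsilon$-approximates $\mathcal B$;*

*b. it is isotone in distribution for every choice of probability tables that keeps the network positive and the evidence possible for all $x$.*

**Proof**. Let $f_t$ be the indicator of $\Pr(C=1\mid x)\ge t/K$ in $\mathcal B$, for $t=1,\dots,K$. We apply Lemma 11 to each $f_t$, with $\kappa=\varepsilon^2/16$ and with disjoint sets of intermediate variables. Each resulting $Z_t$ receives a child $E_t$ with $\Pr(E_t=1\mid Z_t=1)=1$ and $\Pr(E_t=1\mid Z_t=0)=p\varepsilon/4$. A chain of counters computes $\sum_tZ_t$, and $C$ equals $1$ with probability $\sum_tZ_t/K$.

Writing $\pi=\Pr(Z_t=1\mid x)$, the posterior probability of $Z_t=1$ is
$$\frac{\pi}{\pi+(1-\pi)p\varepsilon/4}.$$
It is at least $1-\varepsilon/4$ if $\pi\ge p$, and at most $\varepsilon/2$ if $\pi\le\kappa p$. The posterior probability of $C=1$ is thus within $\varepsilon/2$ of $\sum_tf_t(x)/K$. This in turn is within $1/K\le\varepsilon/2$ of the probability in $\mathcal B$, which proves property a.

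For any tables as in property b, the variables $Z_t$ are independent given $x$ and the evidence. Their odds before entering the evidence are isotone in $x$, by the quantile construction in the proof of Lemma 1. The evidence multiplies these odds by factors that do not depend on $x$. Since the probability of $C=1$ is isotone in the $Z_t$, property b follows. □

## 6 CONCLUSIONS

We asked what it costs to rebuild a monotone Bayesian network so that its signs prove its monotonicity. For monotonicity in distribution, the cost can be exponential, already for polytrees and naive Bayesian classifiers and even for coarse approximations. A modeller or learning algorithm that ensures monotonicity by using only certified networks thus gives up some compact monotone models, whatever intermediate variables it introduces. For monotonicity in mode, the cost is polynomial for all tractable networks.

Our lower bound is asymptotic, and its exponent $\alpha$ is very small. The networks that attain it contain variables with polynomially many values. We do not know whether *exact* representation can be exponentially costly for polytrees of binary variables. The lower bound further concerns rebuilt networks whose observable variables are roots, and Theorem 3 shows that reasoning against the direction of the arcs can remove the cost. We leave open whether this can always be achieved without additional evidence, by giving parents to the observable variables themselves.

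## References

[1] L.C. van der Gaag, H.L. Bodlaender, A. Feelders. Monotonicity in Bayesian networks. *UAI*, 2004, 569–576. arXiv:1207.4160.

[2] M.P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44, 1990.

[3] M.T. Rietbergen, L.C. van der Gaag, H.L. Bodlaender. Provisional propagation for verifying monotonicity of Bayesian networks. *ECAI*, 2014, 759–764.

[4] J. Kwisthout, H.L. Bodlaender, G. Tel. Complexity results for local monotonicity in probabilistic networks. Technical Report UU-CS-2007-050, Utrecht University.

[5] E.E. Altendorf, A.C. Restificar, T.G. Dietterich. Learning from sparse data by exploiting monotonicity constraints. *UAI*, 2005.

[6] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988, 141–142.

[7] D. Mikulincer, D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.

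[8] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[9] E. Ben-Sasson, A. Wigderson. Short proofs are narrow – resolution made simple. *Journal of the ACM* 48, 2001.

[10] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing* 16, 2020.

[11] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[12] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. *SIAM Journal on Computing* 50, 2021.

[13] M. Grigni, M. Sipser. Monotone complexity. In *Boolean Function Complexity*, Cambridge University Press, 1992, 57–75.
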